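# A jump in quantum complexity at the Bayes AMP error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many high-dimensional estimation problems, the best known efficient algorithm is Bayes approximate message passing (AMP), whose error can be far above the statistical optimum. Does the cost of computation really change at this error? The existing unconditional evidence concerns restricted families of algorithms, such as first order methods and low-degree polynomials.

We prove that the cost does change, in a general model of computation and without hardness assumptions. Consider quantum algorithms that estimate a rank-one signal by querying the entries of a noisy $n\times n$ matrix. The Bayes AMP error can be approached in time $\widetilde O(n^{3/2})$, and nothing can be learned with substantially fewer queries. Improving on that error by any constant requires more than $n^{1.53}$ queries, and therefore more than $n^{1.53}$ time. This holds for every bounded prior. The same error bound holds for bounded polynomials of degree $n^{1.53}$, although unbounded polynomials of degree $O(n)$ can already be Bayes optimal. It also holds for quantum algorithms that make $n^{0.06}$ matrix-vector queries of arbitrary precision.

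## 1 Introduction

Large estimation problems are usually solved by iterations that alternate between multiplying by the data matrix and applying coordinatewise nonlinearities. Celentano, Montanari and Wu [CMW20] formalized these as *general first order methods* (GFOMs), and proved that Bayes AMP is the most accurate among them. Their theorem supports the conjecture that no polynomial-time algorithm improves on Bayes AMP, once the latter is given arbitrarily weak side information.

That conjecture is out of reach, but it contains a more basic question: *Is it provably more expensive to beat Bayes AMP than to match it, when no restriction is placed on the form of the algorithm?*

For classical computation, this would require a lower bound that is superlinear in the input size, because AMP runs in linear time. We show that the question can be answered for quantum computation. Amplitude estimation executes any GFOM without reading most of the input, so a query lower bound can separate AMP from everything more accurate.

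We work with the symmetric rank-one model. The data are
$$
X=S(\theta)+Z,\qquad S(\theta):=\frac{\lambda}{\sqrt n}\,\theta\theta^{\mathsf T},\qquad v=\gamma_0\theta+\sqrt{\gamma_0}\,g. \tag{1}
$$
The coordinates of $\theta\in\mathbb R^n$ are i.i.d. copies of a variable $\Theta$. The noise $Z$ is GOE: it is symmetric, with independent $\mathsf N(0,1)$ entries above the diagonal and $\mathsf N(0,2)$ entries on it. The vector $v$ is side information, with $g\sim\mathsf N(0,I_n)$, and the case $\gamma_0=0$ is allowed. The error of an estimator is $\mathrm{MSE}(\hat\theta)=n^{-1}\mathbb E|\hat\theta-\theta|^2$.

A *quantum query algorithm* alternates oracle calls with arbitrary unitaries on a finite-dimensional space, and then measures. It knows $v$ and the model parameters. We consider two oracles.

- **Entry queries.** The oracle maps $|i,j,b\rangle$ to $|i,j,b\oplus[X_{ij}]\rangle$, where $[x]$ is any finite binary encoding of $x$. This is the standard input model. Each query takes at least one time step.
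- **Matrix-vector queries.** The oracle multiplies $|u,w\rangle$ by $\exp(\mathrm i\,u^{\mathsf T}Xw)$. The pairs $(u,w)$ range over any finite subset of $\mathbb R^n\times\mathbb R^n$, with no bound on their size. A Fourier transform in $u$ yields $Xw$ to any desired precision [Jor05], so this oracle models first order methods run in superposition.

Our lower bounds count only queries. Our time upper bounds also count gates, and assume classical memory that can be read in superposition, as in [CGW24].

Section 2 describes two examples, Section 3 states the general results, and Section 4 applies them to the examples. Section 5 proves the main lower bound, with the technical estimates left to the appendices.

## 2 Two examples

### Example #1: Sparse PCA

Let $\Theta=\pm\rho^{-1/2}$ with probability $\rho/2$ each, and $\Theta=0$ otherwise. The top eigenvector of $X$ is correlated with $\theta$ exactly when $\lambda>1$ [BN11]. For small $\rho$, exhaustive search also succeeds on an interval of values $\lambda<1$ [LM19], where no efficient algorithm is known. Does the complexity of the problem change at $\lambda=1$?

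### Example #2: Planted submatrix

Let $\Theta\sim\mathrm{Bernoulli}(\rho)$. Here AMP improves on the prior mean for every $\lambda>0$. For small $\rho$, however, it stops above the Bayes error on an interval of values of $\lambda$ [BDM+16, LKZ17]. For such a $\lambda$, the conjectured transition concerns the accuracy demanded from a fixed distribution of inputs.

## 3 Main results

We assume throughout that $|\Theta|\le M$, and that the law of $\Theta$, $\lambda>0$ and $\gamma_0\ge0$ are fixed as $n\to\infty$. For an independent $G\sim\mathsf N(0,1)$, put
$$
\eta(y;\gamma)=\mathbb E[\Theta\mid\gamma\Theta+\sqrt\gamma G=y],\qquad q(\gamma)=\mathbb E\,\eta(\gamma\Theta+\sqrt\gamma G;\gamma)^2,\qquad \mathsf{mmse}(\gamma)=\mathbb E\Theta^2-q(\gamma).
$$
The function $q$ is continuously differentiable, and $q'(\gamma)=\mathbb E[\operatorname{Var}(\Theta\mid\gamma\Theta+\sqrt\gamma G)^2]$ [GWSV11].

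After $t$ iterations, Bayes AMP has limiting error $\mathsf{mmse}(\gamma_t)$, where $\gamma_{t+1}=\gamma_0+\lambda^2q(\gamma_t)$ [BM11, MV21]. Define
$$
\gamma_\infty=\lim_{t\to\infty}\gamma_t,\qquad \gamma_*=\inf\{\gamma\ge0:\ \gamma_0+\lambda^2q(\gamma)<\gamma\}.
$$
As functions of $\gamma_0$, these are the left- and right-continuous generalized inverses of $\gamma-\lambda^2q(\gamma)$. Thus $\gamma_*$ is the value reached with arbitrarily weak additional side information. Moreover, $\gamma_*=\gamma_\infty$ for all but countably many $\gamma_0$.

### 3.1 Entry queries

**Theorem 1.** *Consider quantum algorithms that make $Q$ entry queries in model (1).*

*(a) If $Q=o(n^{3/2}/\sqrt{\log n})$, then $\liminf_{n}\mathrm{MSE}(\hat\theta)\ge\mathsf{mmse}(\gamma_0)$.*

*(b) For every $\epsilon>0$, there is an algorithm with $Q=O((n\log n)^{3/2})$ and running time $\widetilde O(n^{3/2})$ such that $\limsup_n\mathrm{MSE}(\hat\theta)\le\mathsf{mmse}(\gamma_\infty)+\epsilon$.*

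*(c) If $Q\le n^{1.53}$, then*
$$
\liminf_{n\to\infty}\mathrm{MSE}(\hat\theta)\ge\mathsf{mmse}(\gamma_*). \tag{2}
$$

Part (c) is the main result. When $\gamma_*=\gamma_\infty$, the optimal error in quantum time $n^a$ is therefore exactly the Bayes AMP error, for every $a\in(1.5,1.53]$.

### 3.2 Bounded polynomials and matrix-vector queries

A function of $X$ has *degree at most $Q$* if it is a finite sum of bounded measurable functions, each depending on at most $Q$ of the entries $(X_{ij})_{i\le j}$. Polynomials of degree $Q$ in the bits of the entries are examples.

**Theorem 2.** *The bound (2) holds in each of the following cases.*

*(a) For each $v$, every coordinate of $\hat\theta(X,v)$ has degree at most $2n^{1.53}$ in $X$, and $\|\hat\theta\|_\infty$ is bounded by a constant on all inputs.*

*(b) The estimator is the output of a quantum algorithm that makes at most $n^{0.06}$ matrix-vector queries.*

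The output probabilities of an algorithm with $Q$ entry queries have degree at most $2Q$ [BBC+01]. Clipping its output to $[-M,M]^n$ and then averaging over measurement outcomes cannot increase the error. Hence Theorem 2(a) implies Theorem 1(c).

### 3.3 Discussion

The optimality theorem of [CMW20] was extended to a wider class of first order methods in [MW24], and to constant-degree polynomials in [MW25]. After progress in [SW25, Li26], Fu, Jones, Sohn and Wein [FJSW26] reached degree $o(n)$. They also showed that degree $O(n)$ suffices to approach the Bayes error, at non-exceptional signal strengths.

A lower bound for unbounded polynomials therefore cannot exclude more than $O(n)$ quantum queries, far fewer than AMP needs. Theorem 2(a) gets past this point by using boundedness on inputs that are very atypical under (1).

Chen, Gilyén and de Wolf [CGW24] showed that the quantum complexity of approximating a top eigenvector is $n^{3/2+o(1)}$. Their hard instance is also a spiked Gaussian matrix. Parts (a) and (b) of Theorem 1 are close in spirit to their results, and serve to locate the jump. We know of no earlier lower bound beyond the exponent $3/2$ for model (1). Classical entry queries do not detect the jump, since each carries $O(1/n)$ information about $\theta$ and order $n^2$ of them are needed on both sides.

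Other unconditional results include the classical matrix-vector bounds for PCA in [SER18], and the bounds for memory-limited algorithms in [DH24]. Quantum matrix-vector queries were studied for other problems in [CHL21].

The outline of our proof comes from the approximate degree of OR [NS94]. We plant $k$ solutions, show that the success of the algorithm is a low-degree polynomial in $k$, and apply Markov's inequality for polynomials. Three difficulties arise.

1. AMP does recover part of the signal. We remove this part by Gaussian conditioning along orthogonal queries, following [Bol14, BM11, MW24].
2. Additional spikes alter the spectrum, so an algorithm could notice them and refuse to work. We cancel their effect with a power of a determinant. This is a form of quiet planting [KZ09], suggested by the fluctuation results of [BL16, EKJ20].
3. The dependence on $k$ is not exactly polynomial. We split each spike's likelihood ratio into low- and high-degree parts, as in [KWB22], and prove that a bounded function cannot respond to many high-degree parts at once.

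We do not expect the exponent $1.53$ to be optimal, and it remains open whether $n^{2-o(1)}$ queries are necessary. No query bound can prove the polynomial-time conjecture. We also do not treat the rectangular and regression models of [CMW20].

## 4 Applying the general bounds

In both examples we take $\gamma_0=0$.

### Example #1: Sparse PCA

**Corollary 1.** *Suppose $\mathbb E\Theta=0$ and $\mathbb E\Theta^2=1$, and normalize outputs so that $|\hat\theta|^2=n$.*

*If $\lambda<1$, every quantum algorithm with at most $n^{1.53}$ entry queries satisfies $\mathbb E|\langle\hat\theta,\theta\rangle|/n\to0$.*

*If $\lambda>1$, some quantum algorithm running in time $n^{3/2+o(1)}$ keeps this quantity bounded away from zero.*

The second assertion follows from [CGW24]. By the first, no algorithm of comparable cost can exploit sparsity to cross the spectral threshold.

### Example #2: Planted submatrix

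Let $Q_n(r)$ be the least number of quantum entry queries that achieves error at most $r$.

**Corollary 2.** *Let $\Theta\sim\mathrm{Bernoulli}(\rho)$. For all but countably many $\lambda$,*
$$
Q_n(r)=n^{3/2+o(1)}\quad\text{if }\ \mathsf{mmse}(\gamma_\infty)<r<\rho(1-\rho),
$$
*whereas $Q_n(r)>n^{1.53}$ for all large $n$ if $r<\mathsf{mmse}(\gamma_\infty)$.*

## 5 Proof of the main results

This section proves Theorem 2, and hence Theorem 1(c). Appendix F proves the other parts of Theorem 1.

We give symmetric matrices the inner product $\langle A,A'\rangle=\frac12\operatorname{Tr}(AA')$, for which $Z$ is a standard Gaussian. Constants $C,c>0$ may depend on the fixed parameters, but not on $n$, which is always taken large. Set
$$
m=4\lfloor n^{1/8}/4\rfloor,\qquad j=\lceil n^{0.061}\rceil,\qquad B=n^{0.13},\qquad L=\log^3n,\qquad d=\lfloor n/\log^3n\rfloor .
$$

### 5.1 From algorithms to entire functions

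Call an entire function $f$ on complex symmetric matrices *tame* if it satisfies the following three conditions.

- It maps real matrices into $[-1,1]$.
- It is bounded on every strip $\{\|\operatorname{Im}X\|_F\le r\}$.
- For all integers $h\in[j,m]$ and all real $X,Y$,
$$
\|Y\|_{\rm op}\le\sqrt n\log n,\quad \sum_{i,i'}Y_{ii'}^4\le h^2\log n
\quad\Longrightarrow\quad |f(X+\mathrm iY)|\le e^{hn/\log^4n}. \tag{3}
$$

This is the only property of the algorithm that we use.

**Lemma 1.** *Let $f$ be a $[-1,1]$-valued function of degree at most $2n^{1.53}$, or the mean of a $[-1,1]$-valued output computed with at most $n^{0.06}$ quantum matrix-vector queries. Fix $\sigma,\tau\in(0,1]$. Let $X_0$ be any real symmetric matrix, and $P$ any orthogonal projection of corank at most $L$. Then*
$$
X\longmapsto\mathbb E_Z f(X_0+\sigma PXP+\tau Z)
$$
*differs from a tame function by at most $e^{-cn}$, uniformly over real $X$.*

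The proof is in Appendix B.

### 5.2 Reduction to a subcritical problem

Call a probability measure $\pi$ on $[-2M,2M]^n$ *$\varepsilon$-subcritical* if $\pi\le e^{L^2}\mu$ for a product probability measure $\mu$ on this cube, whose mean $\bar\xi$ and diagonal covariance $\Sigma$ satisfy
$$
|\bar\xi|\le L,\qquad \kappa:=\frac{\lambda^2}{n}\operatorname{Tr}\Sigma^2\le1-\varepsilon .
$$

**Lemma 2.** *Suppose $\lambda^2q'(\gamma_\infty)<1$. On an extension of the probability space, there is a random variable $\mathcal T$ that determines $v$, a vector $x\in[-M,M]^n$, a matrix $X_0$ and a projection $P$ of corank at most $L$, with the following properties.*

*(i) $X=X_0+P\big(S(\theta-x)+Z'\big)P$, where $Z'$ is GOE and independent of $(\theta,\mathcal T)$.*

*(ii) $|\theta-x|^2/n\to\mathsf{mmse}(\gamma_\infty)$ in probability.*

*(iii) There are a constant $\varepsilon>0$ and an event $\mathcal E\in\sigma(\theta,\mathcal T)$ of probability $1-o(1)$ such that the law of $\theta-x$, given $\mathcal T$ and $\mathcal E$, is $\varepsilon$-subcritical with probability $1-o(1)$.*

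This is proved in Appendix C. The next lemma is the core of the argument.

**Lemma 3.** *Let $\pi$ be $\varepsilon$-subcritical, let $\xi\sim\pi$ be independent of $Z$, and let $F=(F_1,\dots,F_n)$ have tame coordinates. Then, uniformly in $\pi$ and $F$,*
$$
\frac1n\,\mathbb E\langle F(S(\xi)+Z),\xi\rangle\to0 .
$$

*Proof of Theorem 2.* Take $\bar\gamma$ arbitrarily close to $\gamma_*$ with $\gamma_0+\lambda^2q(\bar\gamma)<\bar\gamma$. Choose $\lambda'>\lambda$ and $\gamma_0'>\gamma_0$ so that this inequality still holds. By Sard's theorem, we may take $\gamma_0'$ to be a regular value of $\gamma-\lambda'^2q(\gamma)$. The smallest fixed point for the new parameters then satisfies $\gamma_\infty'<\bar\gamma$ and $\lambda'^2q'(\gamma'_\infty)<1$.

Let $(X',v')$ be data with the new parameters. We can realize $X=\sigma X'+\tau Z''$, where $\sigma=\lambda/\lambda'$, $\tau^2=1-\sigma^2$ and $Z''$ is an independent GOE matrix. Similarly, $v$ is a multiple of $v'$ plus independent Gaussian noise, and we condition on that noise.

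In case (b), first clip the output to $[-M,M]^n$. Let $F$ be the mean of $\hat\theta$ over $Z''$ and the measurement outcomes. Apply Lemma 2 to $(X',v')$. By Jensen's inequality,
$$
\mathbb E|\hat\theta-\theta|^2\ge\mathbb E|F-\theta|^2\ge\mathbb E|\theta-x|^2-2\,\mathbb E\langle F-x,\theta-x\rangle .
$$
Condition on $\mathcal T$ and $\mathcal E$. By Lemma 1, each coordinate of $(F-x)/C$ is within $o(1)$ of a tame function of $S(\theta-x)+Z'$. By Lemma 3, the last term is $o(n)$. Thus $\liminf\mathrm{MSE}\ge\mathsf{mmse}(\gamma'_\infty)\ge\mathsf{mmse}(\bar\gamma)$. Let $\bar\gamma\to\gamma_*$. ∎

### 5.3 Planting many spikes

We turn to Lemma 3. Let $\xi_0,\dots,\xi_m$ be i.i.d. with law $\pi$, independent of $Z$. Put
$$
S_a=S(\xi_a),\qquad J_{aa'}=\langle S_a,S_{a'}\rangle=\frac{\lambda^2}{2n}\langle\xi_a,\xi_{a'}\rangle^2,\qquad
e_a(Z;z)=e^{z\langle S_a,Z\rangle-z^2\langle S_a,S_a\rangle/2}.
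$$
Then $e_a:=e_a(Z;1)$ is the likelihood ratio for adding $S_a$ to the noise. Let $e_a^{\le d}$ be the degree-$d$ Taylor polynomial of $z\mapsto e_a(Z;z)$ at zero, evaluated at $z=1$.

Regard a tuple of $b\le3m$ vectors in the cube as an $n\times b$ matrix $\Xi$. Call it *spread* if, for all $y\in\mathbb R^b$,
$$
\lambda^2\langle\Xi y,\Sigma\,\Xi y\rangle\le(1-\varepsilon/2)\,n|y|^2,\qquad \sum_{i=1}^n(\Xi y)_i^4\le C_0\,n|y|^4 . \tag{4}
$$
Here $C_0$ is a large constant. By Cauchy–Schwarz, the second condition implies $\|\Xi\|_{\rm op}^2\le Cn$.

Let $\chi(\Xi)$ be the indicator that $\Xi$ is spread and that $J_{aa'}\le B^2$ for all $a\ne a'$. This property is symmetric in the columns and passes to subtuples.

Next define
$$
A(Z)=I+\beta\Sigma-\frac{\lambda}{\sqrt n}\Sigma^{1/2}Z\Sigma^{1/2},\qquad \beta=\frac{\lambda^2}{n}\operatorname{Tr}\Sigma,\qquad \nu=-\tfrac12\log(1-\kappa).
$$
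Let $D=D(Z)=\det A(Z)/D_0$, where the normalization $D_0>0$ is chosen in Lemma 9. For $0\le k\le m$, set
$$
W_k=e^{\nu k/2}\chi(\xi_0,\dots,\xi_k)\prod_{a=0}^ke_a,
$$
$$
U_k=e^{\nu(m-k)/2}\,\mathbb E\Big[\chi(\xi_0,\dots,\xi_m)\prod_{a=k+1}^me_a^{\le d}\,\Big|\,Z,\xi_0,\dots,\xi_k\Big],
$$
$$
\Gamma(k)=\frac1n\,\mathbb E\big[\langle F(Z),\xi_0\rangle\,D^{m/2}\,W_kU_k\big].
$$
In words, $\Gamma(k)$ is the correlation of $F$ with one of $k+1$ fully planted spikes. The other $m-k$ spikes enter only through their low-degree parts. The next two lemmas are proved in Appendix E.

**Lemma 4.** *Uniformly over $0\le k\le m$, even $s\in[0,m]$ and $\ell\in\{0,1,2\}$,*
$$
\mathbb E[D^sW_kU_k^\ell]=(1+o(1))\exp\Big(\frac\nu2\big[(b-2s)^2-1\big]\Big),\qquad b=k+1+\ell(m-k).
$$

**Lemma 5.** *For $j\le h\le m$, the $h$-th forward difference satisfies $|\Delta^h\Gamma(0)|\le e^{-hd/2}$.*

*Proof of Lemma 3.* Apply Lemma 4 with $k=0$ and $(s,\ell)=(0,0),(m/2,1),(m,2)$. All three moments tend to one, so $\mathbb E[W_0(D^{m/2}U_0-1)^2]\to0$. Also $\mathbb E\chi(\xi_0)=\mathbb EW_0\to1$. Therefore
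$$
\Gamma(0)=\frac1n\,\mathbb E\langle F(S(\xi)+Z),\xi\rangle+o(1). \tag{5}
$$

By symmetry, we may replace $\xi_0$ in the inner product defining $\Gamma(k)$ by the average of $\xi_0,\dots,\xi_k$. On spread tuples, this average has norm at most $C\sqrt{n/(k+1)}$. With $s=2\lfloor k/4\rfloor$, Cauchy–Schwarz and Lemma 4 give
$$
|\Gamma(k)|\le\frac{C}{\sqrt{k+1}}\Big(\mathbb E[D^sW_k]\;\mathbb E[D^{m-s}W_kU_k^2]\Big)^{1/2}\le\frac{C}{\sqrt{k+1}}. \tag{6}
$$

By Newton's formula and Lemma 5, the polynomial $p(k)=\sum_{h<j}\binom kh\Delta^h\Gamma(0)$ satisfies $p(k)=\Gamma(k)+o(1)$ uniformly on $\{0,\dots,m\}$.

Let $K=\max_{[0,m]}|p|$. Markov's inequality gives $|p'|\le2j^2K/m$ on $[0,m]$, and $j^2/m\to0$. Comparing with the nearest integer and using (6), we get $K\le C+o(1)K$. Hence $K\le C$, and $p'=o(1)$ uniformly.

For each fixed $k$, it follows that
$$
|\Gamma(0)|\le|\Gamma(k)|+o(1)\le\frac{C}{\sqrt{k+1}}+o(1).
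$$
Let $n\to\infty$ and then $k\to\infty$, and use (5). ∎

## Appendix A. Technical tools

We use the Hoeffding, Bernstein and Gaussian concentration inequalities [BLM13], together with the following standard facts.

**(T1) Talagrand's inequality.** A convex $K$-Lipschitz function of independent, uniformly bounded variables is sub-Gaussian about its median, with parameter $CK$ [BLM13].

**(T2) Sudakov–Fernique.** If two Gaussian processes have the same means, the one with larger mean-square increments has the larger expected supremum [Vit00].

**(T3) Covariance identity.** Let $Z_t=tZ+\sqrt{1-t^2}\,\widetilde Z$, where $\widetilde Z$ is an independent copy of $Z$. Then
$$
\operatorname{Cov}(f(Z),g(Z))=\int_0^1\mathbb E\langle\nabla f(Z),\nabla g(Z_t)\rangle\,dt .
$$

**(T4) Markov and Bernstein.** A polynomial $p$ of degree $Q$ that is bounded by one on $[-1,1]$ satisfies $|p'|\le Q^2$ there. It also satisfies $|p(\mathrm iy)|\le e^{Q|y|}$ for real $y$.

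**(T5) Cauchy's estimate.** Let $\Psi$ be entire on $\mathbb C^b$, with $|\Psi|\le K$ on the polydisc $\mathbb D=\{|z_a|\le e\text{ for all }a\}$. The absolute values of its Taylor coefficients sum to at most $2^bK$. Those of degree greater than $d$ in each of $h$ specified variables sum to at most $2^bKe^{-hd}$.

We call a quantity *negligible* if it is $O(e^{-cB^2})$. Since $B^2=n^{0.26}$, multiplying by $e^{Cm^2\log n}$ preserves negligibility. In particular, an event that is negligible under $\mu^{\otimes b}$ is negligible under $\pi^{\otimes b}$, for $b\le3m$.

## Appendix B. Proof of Lemma 1

### B.1 Functions of bounded degree

**Lemma 6.** *Let $f$ have degree at most $Q$ and values in $[-1,1]$. Then $\bar f(X)=\mathbb Ef(X+\tau Z)$ extends to an entire function that is bounded on strips. For $0<u\le1/\log n$,*
$$
|\bar f(X+\mathrm iY)|\le2\exp\Big(CQu\sqrt{\log n}+C\sum_{i,i'}Y_{ii'}^2\mathbf 1\{|Y_{ii'}|>u\}\Big).
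$$

*Proof.* Index the independent entries by $r$. Let $g_r$ be $Z_r$ divided by its standard deviation, and put $y_r=Y_r/(\tau\sqrt{\operatorname{Var}Z_r})$. The entire extension is
$$
\bar f(X+\mathrm iY)=\mathbb E\Big[f(X+\tau Z)\prod_r\omega_r\Big],\qquad \omega_r=e^{\mathrm iy_rg_r+y_r^2/2}.
$$
Condition on the entries with $|Y_r|>u$. Each contributes a factor $|\omega_r|=e^{y_r^2/2}$.

For the other entries, write $\omega_r=1+\delta_r+\delta_r'$, where $\delta_r$ is the centered version of $(\omega_r-1)\mathbf 1\{|g_r|\le3\sqrt{\log n}\}$. Then $|\delta_r|\le w:=Cu\sqrt{\log n}\le1/2$. Since $\mathbb E\omega_r=1$, we also have $\mathbb E|\delta_r'|\le Cn^{-4}$.

Expand the product in the $\delta_r'$, and in each term condition on the entries at which $\delta'_r$ is selected. The total weight is $\prod_r(1+\mathbb E|\delta_r'|)\le2$. It remains to bound $p(\mathrm i)$, where
$$
p(z)=\mathbb E\Big[f(X+\tau Z)\prod_r(1+\operatorname{Re}\delta_r+z\operatorname{Im}\delta_r)\Big],
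$$
and the product and expectation involve only the unconditioned entries.

The $\delta_r$ are independent and centered, so $p$ has degree at most $Q$. For real $|z|\le1/(2w)$, the product is a probability density, so $|p(z)|\le1$. By (T4), $|p(\mathrm i)|\le e^{2wQ}$. ∎

Now let $Y$ be as in (3), and take $u=2\sqrt{h/n}\,\log^3n$. The matrix $Y-PYP$ has rank at most $2L$, so its squared Frobenius norm is at most $CLn\log^2n$. The entries of $\sigma PYP$ that exceed $u$ in absolute value therefore have squared sum at most
$$
4\|Y-PYP\|_F^2+\frac{16}{u^2}\sum_{i,i'}Y_{ii'}^4\le CLn\log^2n+\frac{4hn}{\log^5n}.
$$
For $Q=2n^{1.53}$ and $h\ge j$, we also have $Qu\sqrt{\log n}\le Chn^{0.9995}\log^4n$. Both bounds are $o(hn/\log^4n)$, so Lemma 6 gives (3).

### B.2 Matrix-vector queries

We purify the noise and pass to its Fourier basis, as in [Zha19]. A query applies the phase $e^{\mathrm i\langle X+\tau Z,E\rangle}$, where $E=uw^{\mathsf T}+wu^{\mathsf T}$ has rank at most two.

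Store $\tau Z$ in an additional register, whose wave function is the square root of its density. After a Fourier transform, this register holds a symmetric matrix $W$, initially distributed as $Z/(2\tau)$. A query now acts by
$$
|E,W\rangle\longmapsto e^{\mathrm i\langle X,E\rangle}|E,W+E\rangle .
$$

Let $g_0$ be a smooth, compactly supported function equal to the identity on $[-2/\tau,2/\tau]$. Put $g(W)=\sqrt n\,g_0(W/\sqrt n)$. Change basis by multiplying the wave function by $e^{-\mathrm i\langle X,W-g(W)\rangle}$. This commutes with the other gates and with the final measurement. The query becomes
$$
|E,W\rangle\longmapsto e^{\mathrm i\langle X,\,g(W+E)-g(W)\rangle}|E,W+E\rangle. \tag{7}
$$
The initial state changes by at most $e^{-cn}$ in norm, uniformly over real $X$, because $g(W)=W$ outside an event of exponentially small probability.

Let $\tilde f(X)$ be the mean output when (7) is used with the unchanged initial state. Then $|\tilde f(X)-\mathbb Ef(X+\tau Z)|\le e^{-cn}$.

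At any nonreal $z$, the resolvents of $W/\sqrt n$ and $(W+E)/\sqrt n$ differ by a matrix of rank at most two and norm at most $2/|\operatorname{Im}z|$. The Helffer–Sjöstrand formula writes $g_0$ as an integral of resolvents against a compactly supported density of size $O(|\operatorname{Im}z|)$. Hence $g(W+E)-g(W)$ has trace norm at most $C\sqrt n$, whatever the size of $E$.

The operator (7) is therefore entire in $X$, with norm at most $\exp(C\sqrt n\,\|\operatorname{Im}X\|_{\rm op})$. It follows that $\tilde f$ has an entire extension with
$$
|\tilde f(X+\mathrm iY)|\le\exp\big(Cn^{0.06}\sqrt n\,\|Y\|_{\rm op}\big).
$$
Since $\|\sigma PYP\|_{\rm op}\le\|Y\|_{\rm op}$ and $h\ge n^{0.061}$, this gives (3). ∎

## Appendix C. Proof of Lemma 2

**Construction.** Start with $v^0=v$, $\hat\gamma_0=\gamma_0$ and $V_0=\{0\}$. Write $P_s$ for the projection onto $V_s^\perp$, and put $x^s=\eta(v^s;\hat\gamma_s)$, applied coordinatewise.

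At step $s+1$, choose a unit vector $u^{s+1}\perp V_s$ such that $x^s\in V_{s+1}:=V_s+\mathbb Ru^{s+1}$. Put $\alpha_{s+1}=\langle\theta,u^{s+1}\rangle/\sqrt n$. Let $\hat\alpha_{s+1}$ be its rounding toward zero to the grid $n^{-2}\mathbb Z$.

By induction, given $\theta$ and the past, $P_sZP_s$ is GOE on $V_s^\perp$. We can therefore write
$$
P_sZu^{s+1}=P_sg^{s+1}+\zeta_{s+1}u^{s+1},
$$
where $(g^{s+1},\zeta_{s+1})\sim\mathsf N(0,I_{n+1})$ is independent of $\theta$, the past and $P_{s+1}ZP_{s+1}$. Reveal $\hat\alpha_{s+1}$, $\zeta_{s+1}$ and $y^{s+1}=\lambda\alpha_{s+1}\theta+g^{s+1}$. These determine $P_sXu^{s+1}$. Then update
$$
v^{s+1}=v^s+\lambda\hat\alpha_{s+1}y^{s+1},\qquad \hat\gamma_{s+1}=\hat\gamma_s+\lambda^2\hat\alpha_{s+1}^2 .
$$

Stop after $t=\lceil C_1\log n\rceil$ steps, with $C_1$ large. Let $\mathcal T$ consist of $v$ and everything revealed. Set $P=P_t$, $x=x^{t-1}$ and $X_0=X-PXP$. The matrix $X_0$ is determined by $\mathcal T$, and $Px=0$. This gives (i).

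**Comparison with a product posterior.** Let $\mathcal E=\{|g^s|\le2\sqrt n\text{ for all }s\le t\}$, and let $\mathbb P'$ be the law of $(\theta,\mathcal T)$ given $\mathcal E$. There are $K=e^{O(\log^2n)}$ possible sequences $(\hat\alpha_s)$.

Define a second law $\mathbb Q$ by choosing this sequence uniformly and independently, and setting $y^s=\lambda\hat\alpha_s\theta+g^s$. On $\mathcal E$, rounding changes the log density by $O(1/n)$ per step. Hence $\mathbb P'\le4K\mathbb Q$.

Under $\mathbb Q$, the posterior of $\theta$ after $s$ steps is a product measure with mean $x^s$. The marginal density $d\mathbb P'_{\mathcal T}/d\mathbb Q_{\mathcal T}$ is at least $1/n$ with $\mathbb P'$-probability at least $1-1/n$. On that event,
$$
\mathbb P'(\theta\in\cdot\mid\mathcal T)\le4Kn\;\mathbb Q(\theta\in\cdot\mid\mathcal T),\qquad 4Kn\le e^{L^2}. \tag{8}
$$

**Convergence.** Choose $\varepsilon>0$ so that $\lambda^2q'\le1-3\varepsilon$ near $\gamma_\infty$. Put $\delta_s=|x^s-x^{s-1}|$. Outside an event of $\mathbb Q$-probability $e^{-c\log^3n}$, and hence with $\mathbb P'$-probability $1-o(1)$, the following hold uniformly over the steps.

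1. We have $|x^s|^2/n=q(\hat\gamma_s)+o(1)$, and the average squared $\mathbb Q$-posterior variance is $q'(\hat\gamma_s)+o(1)$. This is Hoeffding's inequality.
2. We have $|(I-P_{s+1})(\theta-x^s)|\le C\log^2n$. This is Hoeffding's inequality conditional on the first $s$ steps, which determine $V_{s+1}$.
3. We have $\delta_{s+1}^2\le(1+\varepsilon)n\,[q(\hat\gamma_{s+1})-q(\hat\gamma_s)]+C\log^3n$. This is Bernstein's inequality, with the mean given by orthogonality of martingale increments.

Since $x^s\in V_{s+1}$, the first two facts yield
$$
\hat\gamma_{s+1}=\gamma_0+\frac{\lambda^2}{n}|(I-P_{s+1})\theta|^2+o(1)=\gamma_0+\lambda^2q(\hat\gamma_s)+o(1).
$$
After a constant number of steps, $\hat\gamma_s$ therefore stays in the contracting neighborhood of $\gamma_\infty$. Both $\hat\gamma_{t-1}$ and $\hat\gamma_t$ tend to $\gamma_\infty$. Hoeffding's inequality under $\mathbb Q$ now gives (ii).

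Since $u^{s+1}\perp x^{s-1}$, the second fact gives $\sqrt n\,|\hat\alpha_{s+1}|\le\delta_s+C\log^2n$. Inside the contracting neighborhood, the third fact then implies
$$
\delta_{s+1}\le(1-\varepsilon)\delta_s+C\log^2n .
$$
Thus $\delta_t\le L$ if $C_1$ is large. The product law of $\theta-x$ under $\mathbb Q(\cdot\mid\mathcal T)$ has mean $x^t-x^{t-1}$, and has $\kappa\le1-\varepsilon$ by the first fact. Together with (8), this proves (iii). ∎

## Appendix D. Overlaps and determinants

Throughout this appendix $b\le3m$. For a tuple $\Xi$, write $\mathcal J(\Xi)=\sum_{a<a'}J_{aa'}$. For a further vector $\xi$, put $\omega=\lambda\Xi^{\mathsf T}\xi/\sqrt n$ and $J=|\omega|^2/2$, so that $\mathcal J(\Xi,\xi)=\mathcal J(\Xi)+J$. Let $\exp_d(x)=\sum_{r\le d}x^r/r!$.

### D.1 Tail bounds

**Lemma 7.** *(a) Under $\pi^{\otimes b}$, a tuple fails to be spread with probability at most $e^{-cn^{3/4}}$. The event $\{\chi=0\}$ is negligible.*

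*(b) Let $\Xi$ be a fixed spread tuple and $\xi\sim\pi$. For $0\le t\le n/\log n$,*
$$
\mathbb P(J\ge t)\le e^{Cm-(1+\varepsilon/4)t}. \tag{9}
$$
*Consequently,*
$$
\mathbb E\big[e^{(1+\varepsilon/8)J};\,J\le n/\log n\big]\le e^{Cm},\qquad
\mathbb E\exp_d(J)\le e^{Cm},\qquad
\mathbb E\big[\exp_d(J);\,J>n^{0.6}\big]\le e^{-cn^{0.6}}. \tag{10}
$$

*Proof.* (a) It suffices to work under $\mu^{\otimes b}$. The entries of $\lambda^2\Xi^{\mathsf T}\Sigma\,\Xi/n$ have means $\kappa\mathbf 1_{a=a'}+O(L^2/n)$. By Hoeffding's inequality, they are all within $\varepsilon/(12m)$ of their means, except with probability $e^{-cn/m^2}$. This gives the first condition in (4).

For a fixed unit vector $y$, the variables $(\Xi y)_i^4$ are independent and lie in $[0,Cm^2]$. Their means sum to at most $Cn+Cm^2L^4\le Cn$. By Bernstein's inequality, their sum is $O(n)$ except with probability $e^{-cn/m^2}$. A $\frac12$-net of size $5^b$, applied to the seminorm $y\mapsto\|\Xi y\|_4$, gives the second condition.

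Finally, Hoeffding's inequality shows that each event $\{J_{aa'}>B^2\}$ is negligible.

(b) For a bounded variable, the third derivative of the log moment generating function is uniformly bounded. Hence
$$
\log\mathbb E_\mu e^{\langle u,\xi\rangle}=\langle\bar\xi,u\rangle+\tfrac12\langle u,\Sigma u\rangle+O(\|u\|_3^3). \tag{11}
$$
Take $u=\lambda\Xi y/\sqrt n$. By (4), $\|u\|_3^3\le|u|\,\|u\|_4^2\le C|y|^3/\sqrt n$. For $|y|^2\le2n/\log n$, this gives
$$
\log\mathbb E_\pi e^{\langle y,\omega\rangle}\le CL^2+(1-\varepsilon/3)|y|^2/2 .
$$
Chernoff's bound, applied on a sufficiently fine net of the unit sphere of size $C^b$, yields (9).

For (10), integrate (9). Use $\exp_d(J)\le e^J$ when $J\le n/\log n$. Otherwise use $\exp_d(J)\le(1+J)^d\le(Cn)^d=e^{o(n/\log n)}$. ∎

Let $\chi^+$ be the indicator that a tuple is spread and that $J_{aa'}\le n^{0.6}$ for all $a\neq a'$. Integrating out one column at a time using (10), we get $\mathbb E[\chi^+e^{(1+\varepsilon/8)\mathcal J}]\le e^{Cm^2}$. By Hölder's inequality,
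$$
\mathbb E[\chi^+e^{\mathcal J};\,\mathcal N]\ \text{ is negligible for every negligible event }\mathcal N. \tag{12}
$$

### D.2 The overlap moment

**Lemma 8.** *Under $\pi^{\otimes b}$, we have $\mathbb E[\chi e^{\mathcal J}]=(1+o(1))\,e^{\nu b(b-1)/2}$, uniformly in $b\le3m$.*

*Proof.* We add one column at a time, so let $b<3m$. For independent $y\sim\mathsf N(0,I_b)$ and $\xi\sim\pi$, define the convex function
$$
H(\Xi)=\log\mathbb E\big[e^{\langle y,\omega\rangle};\,|y|^2\le m\log n\big].
$$

*Step 1: the Lipschitz constant.* Let $\Lambda(u)=\log\mathbb E_\pi e^{\langle u,\xi\rangle}$. Hoeffding's lemma gives $\Lambda(u)\le C(L+|u|)^2$, and convexity gives $\Lambda(u)\ge-\Lambda(-u)$. A convex function with this two-sided bound satisfies $|\nabla\Lambda(u)|\le C(L+|u|)$.

For $\Xi$ with entries in $[-2M,2M]$, the vector $u=\lambda\Xi y/\sqrt n$ has norm at most $C\sqrt m\,|y|$. Thus $H$ is Lipschitz on this cube, with constant $K\le Cm^{3/2}\log n/\sqrt n$.

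*Step 2: the exponential mean.* Integrate first over $\Xi\sim\mu^{\otimes b}$, using (11) with $u=\lambda y_a\xi/\sqrt n$ for each column $a$. Outside a negligible set of $\xi$, we have
$$
|\langle\bar\xi,\xi\rangle|\le LB,\qquad |\lambda^2\langle\xi,\Sigma\xi\rangle/n-\kappa|\le B/\sqrt n .
$$
The resulting exponent is then $\kappa|y|^2/2+O(n^{-0.24})$. On the exceptional set it is at most $CmL^2$. Since $\mathbb Ee^{\kappa|y|^2/2}=e^{\nu b}$ and the restriction on $|y|$ removes a fraction $O(e^{-m})$, we obtain
$$
\log\mathbb E_{\mu^{\otimes b}}e^H=\nu b+O(n^{-0.24}).
$$
Since $BK\le n^{-0.18}$, (T1) gives $H=\nu b+O(n^{-0.18})$ outside a negligible event.

*Step 3: comparison of cutoffs.* Completing the square gives $e^H=\mathbb E_\xi[e^J\phi]$, where $\phi=\mathbb P_y(|y+\omega|^2\le m\log n)$. We compare this with $\mathbb E_\xi[e^J\chi(\Xi,\xi)]$.

By Lemma 7(a) and Fubini's theorem, outside a negligible set of $\Xi$, the tuple is spread and $\mathbb P_\xi(\chi(\Xi,\xi)=0)$ is negligible. For such $\Xi$, there are three ranges of $J$.

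- If $J\le m\log n/8$, then $1-\phi\le e^{-cm\log n}$. By (10), the two integrals over this range differ by $O(e^{-m})$.
- If $m\log n/8<J\le n/\log n$, both integrals are $O(e^{-m})$ by (9).
- If $J>n/\log n$, then $\chi=0$ and $e^J\phi\le e^{C\sqrt{nm\log n}}$. This contribution is negligible by (9).

Therefore $\mathbb E_\xi[e^J\chi(\Xi,\xi)]=e^{\nu b}(1+O(n^{-0.18}))$ outside a negligible set of $\Xi$. By (12), that set can be ignored. Multiply these estimates over the successive columns, and use $mn^{-0.18}\to0$. ∎

### D.3 The determinant

Write $S_z=\sum_az_aS_a$, and let $\mathbf 1=(1,\dots,1)$.

**Lemma 9.** *There is $D_0>0$ such that the following hold, uniformly over even $s\le m$.*

*(a) For every tuple in the cube and every $z\in\mathbb D$, we have $\mathbb E_Z|D(Z+S_z)|^s\le e^{Cm^2\log n}$.*

*(b) If all entries of $\lambda^2\Xi^{\mathsf T}\Sigma\,\Xi/n-\kappa I$ are at most $B/\sqrt n$ in absolute value, then*
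$$
\mathbb E_ZD(Z+S_{\mathbf 1})^s=(1+o(1))\,e^{2\nu s^2-2\nu sb}.
$$

*Proof. Step 1: positivity.* For a unit vector $u$, put $w=\Sigma^{1/2}u$. With $g\sim\mathsf N(0,I_n)$, the increments of $\frac12w^{\mathsf T}Zw$ are dominated by those of $|w|\langle g,w\rangle$. Indeed, the difference of the mean-square increments is at least $(|w||w'|-\langle w,w'\rangle)^2$.

For small $c_1,c_2>0$, let $N=(1-c_1)I-c_2\Sigma$. Then
$$
\frac{2\lambda}{\sqrt n}|w|\langle g,w\rangle\le u^{\mathsf T}Nu+\frac{\lambda^2|w|^2}{n}\,g^{\mathsf T}\Sigma N^{-1}g .
$$
By (T2),
$$
\mathbb E[-\lambda_{\min}(A(Z))]\le-c_1+C\,\mathbb E\Big(\frac{\lambda^2}{n}g^{\mathsf T}\Sigma N^{-1}g-\beta-c_2\Big)_+ .
$$
The variable in parentheses has mean $-c_2(1-\kappa)+O(c_1+c_2^2)$ and variance $O(1/n)$. Choose $c_1\ll c_2\ll1$. Gaussian concentration then shows that $\mathcal G=\{A(Z)\succeq c_1I/2\}$ has probability at least $1-e^{-cn}$.

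Let $\varphi$ be a smooth function with $\varphi(x)\ge\log|x|$, with equality for $|x|\ge c_1/4$. Define
$$
\Phi=\operatorname{Tr}\varphi(A(Z)),\qquad R=\varphi'(A(Z)),\qquad D_0=e^{\mathbb E\Phi}.
$$
Then $\|R\|_{\rm op}\le C$, and $R=A(Z)^{-1}$ on $\mathcal G$. A scalar Lipschitz function is Lipschitz on symmetric matrices in the Frobenius norm, so $R$ is $C/\sqrt n$-Lipschitz in $Z$. Also $\nabla\Phi=-2\lambda\Sigma^{1/2}R\Sigma^{1/2}/\sqrt n$, so $\Phi$ is $C$-Lipschitz.

*Step 2: proof of (a).* Write $A=A(Z)$ and $A(Z+S_z)=A+E$. Here $E$ has rank at most $b$ and norm at most $Cb$. We have $\|e^{-\varphi(A)}A\|_{\rm op}\le1$ and $\|e^{-\varphi(A)}\|_{\rm op}\le C$. Thus all but $b$ singular values of $e^{-\varphi(A)}(A+E)$ are at most one, and the others are at most $Cm$. Hence
$$
|\det A(Z+S_z)|\le(Cm)^be^{\Phi}. \tag{13}
$$
Gaussian concentration for $\Phi$ gives (a).

*Step 3: resolvent averages.* Let $R_t=R(Z_t)$, with $Z_t$ as in (T3). Put
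$$
\bar R=\mathbb ER,\qquad r=\frac{\lambda^2}{n}\operatorname{Tr}(\Sigma\bar R)-\beta,\qquad T_t=\frac{\lambda^2}{n}\,\mathbb E\operatorname{Tr}(\Sigma R\Sigma R_t).
$$
The matrix $K=\lambda\Sigma^{1/2}Z\Sigma^{1/2}/\sqrt n$ satisfies, for every fixed matrix $V$,
$$
\mathbb E[KVK]=\frac{\lambda^2}{n}\big(\operatorname{Tr}(\Sigma V)\,\Sigma+\Sigma V^{\mathsf T}\Sigma\big).
$$
Apply Gaussian integration by parts to the identities $AR=I$ and $AR\Sigma R_t=\Sigma R_t$, which hold on $\mathcal G$. The events on which $Z$ or $Z_t$ lies outside $\mathcal G$ contribute exponentially small errors. The normalized traces that appear are $C/n$-Lipschitz, so they can be replaced by their means at cost $O(1/n)$. We obtain, in operator norm,
$$
(I-r\Sigma)\bar R=I+O(1/n),\qquad (I-r\Sigma)\,\mathbb E[R\Sigma R_t]=(1+tT_t)\,\Sigma\bar R+O(1/n).
$$

Multiply the second equation on the left by $\lambda^2\Sigma\bar R/n$ and take the trace. This gives
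$$
T_t=(1+tT_t)\bar\kappa+O(1/n),\qquad \bar\kappa:=\frac{\lambda^2}{n}\operatorname{Tr}(\Sigma\bar R\Sigma\bar R).
$$
Since $T_1\ge0$, we get $\bar\kappa\le1+O(1/n)$.

The first equation gives $r=r\lambda^2\operatorname{Tr}(\Sigma^2\bar R)/n+O(1/n)$. By Cauchy–Schwarz, the coefficient of $r$ on the right is at most $\sqrt{\kappa\bar\kappa}\le1-c$ in absolute value. Hence $r=O(1/n)$, and
$$
\bar R=I+O(1/n),\qquad T_t=\frac{\kappa}{1-t\kappa}+O(1/n). \tag{14}
$$

*Step 4: proof of (b).* By (T3), for real $0\le s\le m$,
$$
\frac{d}{ds}\log\mathbb Ee^{s(\Phi-\mathbb E\Phi)}
=s\int_0^1\frac{\mathbb E\big[e^{s\Phi}\cdot2\lambda^2n^{-1}\operatorname{Tr}(\Sigma R\Sigma R_t)\big]}{\mathbb Ee^{s\Phi}}\,dt .
$$
The trace term is bounded, and equals $2T_t+O(B/n)$ outside a negligible event. The tilting density has second moment at most $e^{Cm^2}$, so this event remains negligible after tilting. Since $\int_0^12\kappa(1-t\kappa)^{-1}dt=4\nu$, we conclude that
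$$
\mathbb Ee^{s(\Phi-\mathbb E\Phi)}=e^{2\nu s^2+o(1)} .
$$

On $\mathcal G$,
$$
\det A(Z+S_{\mathbf 1})=e^\Phi\det\big(I_b-\lambda^2\,\Xi^{\mathsf T}\Sigma^{1/2}R\,\Sigma^{1/2}\,\Xi/n\big).
$$
By (14) and Gaussian concentration, outside a negligible event the last matrix is $(1-\kappa)I_b$ up to entrywise errors $O(B/\sqrt n)$. The $s$-th power of its determinant is then $\exp(-2\nu sb+O(m^2B/\sqrt n))$, and $m^2B/\sqrt n\to0$.

By (13) and Cauchy–Schwarz, the exceptional event contributes a negligible amount. The main term is at least $e^{-Cm^2}$, so (b) follows. ∎

## Appendix E. Proofs of Lemmas 4 and 5

Let $f$ be entire, with at most polynomial growth on strips. Shifting the Gaussian gives
$$
\mathbb E_Z\Big[f(Z)\prod_ae_a(Z;z_a)\Big]=\exp\Big(\sum_{a<a'}z_az_{a'}J_{aa'}\Big)\,\mathbb E_Zf(Z+S_z). \tag{15}
$$
This holds for real $z$ by a change of measure, and for complex $z$ by analytic continuation.

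### E.1 Proof of Lemma 4

Let $\Psi(z)$ denote (15) for $f=D^s$ and a tuple of $b$ independent samples from $\pi$. By Hoeffding's inequality, the hypothesis of Lemma 9(b) fails only on a negligible event. Lemmas 7–9 and (12) therefore give
$$
\mathbb E[\chi'\,\Psi(\mathbf 1)]=(1+o(1))\exp\big(2\nu s^2-2\nu sb+\nu b(b-1)/2\big) \tag{16}
$$
for every indicator $\chi'$ with $\chi\le\chi'\le\chi^+$.

The normalizing factors in $W_kU_k^\ell$ multiply to $e^{\nu(b-1)/2}$, which turns (16) into the claimed formula. It remains to justify removing the truncations. Write $\mathsf T\Psi$ for the value at $z=\mathbf 1$ after discarding the monomials of degree greater than $d$ in any truncated variable.

**The case $\ell=0$.** There is no truncation, so (16) applies directly.

**The case $\ell=1$.** When $\chi=1$, Lemma 9(a) gives $|\Psi|\le e^{Cm^2B^2}\le e^{Cn^{0.51}}$ on $\mathbb D$. By (T5), $\mathsf T\Psi-\Psi(\mathbf 1)$ is negligible.

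**The case $\ell=2$.** Expand $U_k^2$ using independent copies $\Xi_1,\Xi_2$ of $(\xi_{k+1},\dots,\xi_m)$. Put $\Xi_0=(\xi_0,\dots,\xi_k)$ and $\chi_i=\chi(\Xi_0,\Xi_i)$ for $i=1,2$. We must evaluate $\mathbb E[\chi_1\chi_2\,\mathsf T\Psi]$.

The cutoffs control every overlap except those between $\Xi_1$ and $\Xi_2$. For a column $a$ of $\Xi_1$, let $J_a=\sum_{a'\in\Xi_2}J_{aa'}$. Factor
$$
\Psi(z)=\Psi_0(z)\,\exp\Big(\sum_{a\in\Xi_1,\ a'\in\Xi_2}z_az_{a'}J_{aa'}\Big).
$$
When $\chi_1\chi_2=1$, we have $|\Psi_0|\le e^{Cn^{0.51}}$ on $\mathbb D$. The second factor has nonnegative coefficients. By (T5),
$$
|\mathsf T\Psi|\le e^{Cn^{0.51}}\prod_{a\in\Xi_1}\exp_d(J_a). \tag{17}
$$

Given the spread tuple $\Xi_2$, the $J_a$ are independent and satisfy (10). Hence the complement of $\mathcal A=\{J_a\le n^{0.6}\text{ for all }a\in\Xi_1\}$ contributes a negligible amount.

On $\mathcal A\cap\{\chi_1\chi_2=1\}$, we have $|\Psi|\le e^{Cn^{0.725}}$ on $\mathbb D$. By (T5), we may replace $\mathsf T\Psi$ by $\Psi(\mathbf 1)$. By Lemma 7(a), we may also require the whole tuple to be spread, at cost $e^{Cn^{0.725}-cn^{0.75}}$.

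The resulting indicator $\chi_1\chi_2\mathbf 1_{\mathcal A}\mathbf 1_{\rm spread}$ lies between $\chi$ and $\chi^+$ of the whole tuple. So (16) applies. ∎

### E.2 Proof of Lemma 5

Put $F_\circ=\langle F,\xi_0\rangle/n$. Since $\xi_1,\dots,\xi_m$ are exchangeable,
$$
\Delta^h\Gamma(0)=e^{\nu h/2}\,\mathbb E\Big[F_\circ\,D^{m/2}\,U_h\;e_0\prod_{a=1}^h\big(e_a-e_a^{\le d}\big)\Big]. \tag{18}
$$
Condition on $\xi_0,\dots,\xi_h$. We may assume that $\chi(\xi_0,\dots,\xi_h)=1$, since otherwise $U_h=0$.

The function $U_h$ is a real polynomial in $Z$. Let $\Psi(z_1,\dots,z_h)$ denote (15) with $f=F_\circ D^{m/2}U_h$ and $z_0=1$. The conditional expectation in (18) is the sum of the Taylor coefficients of $\Psi$ whose degree exceeds $d$ in all $h$ variables. We bound the factors of $\Psi$ on $\mathbb D$.

**The estimator.** The matrix $Y=\operatorname{Im}S_z$ equals $\sum_{a=1}^hy_aS_a$ with $|y_a|\le e$. By (4), $\|Y\|_{\rm op}\le C\sqrt n$. Apply the second condition in (4) to the vector $(y_a\xi_{a,i})_{a}$, for each $i$. This gives
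$$
\sum_{i,i'}Y_{ii'}^4=\frac{\lambda^4}{n^2}\sum_{i}\sum_{i'}\Big(\sum_{a=1}^hy_a\xi_{a,i}\,\xi_{a,i'}\Big)^4\le Ch^2 .
$$
By tameness, $|F_\circ(Z+S_z)|\le Ce^{hn/\log^4n}$ for every real $Z$.

**The other factors.** The exponential prefactor in (15) is at most $e^{Cn^{0.51}}$. By Lemma 9(a), $\mathbb E_Z|D(Z+S_z)|^m\le e^{Cm^2\log n}$.

To bound $\mathbb E_Z|U_h(Z+S_z)|^2$, expand it with two independent copies as in E.1, taking $s=0$. For a truncated spike $a'$,
$$
e_{a'}(Z+S_z;w)=e_{a'}(Z;w)\exp\Big(w\sum_{a\le h}z_aJ_{aa'}\Big),
$$
and the same holds with $\bar z$ in the conjugate copy. The cutoffs ensure that these $J_{aa'}$ are at most $B^2$, so the additional factors can be included in $\Psi_0$. Thus (17) holds again. Together with (10), it gives
$$
\mathbb E_Z|U_h(Z+S_z)|^2\le e^{Cn^{0.51}} .
$$

By Cauchy–Schwarz, $|\Psi|\le\exp(Cn^{0.51}+hn/\log^4n)$ on $\mathbb D$. Now (T5) and (18) give
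$$
|\Delta^h\Gamma(0)|\le C^h\exp\big(Cn^{0.51}+hn/\log^4n-hd\big)\le e^{-hd/2}. \qquad∎
$$

## Appendix F. The cost of achieving the bound

### F.1 Proof of Theorem 1(b)

Start from $x^{-1}=0$ and $v^0=v$. Bayes AMP is the iteration
$$
x^t=\eta(v^t;\gamma_t),\qquad v^{t+1}=v+\frac{\lambda}{\sqrt n}Xx^t-\lambda^2\,\mathsf{mmse}(\gamma_t)\,x^{t-1}.
$$
State evolution gives $\mathrm{MSE}(x^t)\to\mathsf{mmse}(\gamma_t)$ for each fixed $t$ [BM11, MV21]. Fix $t$ with $\mathsf{mmse}(\gamma_t)\le\mathsf{mmse}(\gamma_\infty)+\epsilon/2$.

With probability $1-o(1)$, we have $\|X\|_{\rm op}\le C\sqrt n$ and $\max|X_{ii'}|\le C\sqrt{\log n}$. Each coordinate of $Xx/\sqrt n$, for $x\in[-M,M]^n$, is then $\sqrt n$ times an average of numbers of size $O(\sqrt{\log n})$.

Amplitude estimation approximates an average of numbers in $[-1,1]$ to within $O(1/K)$, using $K$ queries and succeeding with probability at least $8/\pi^2$ [BHMT02, Theorem 12]. Take medians of $O(\log n)$ repetitions. All $n$ coordinates are then computed to accuracy $\delta$, with probability $1-o(1)$, using $O((n\log n)^{3/2}/\delta)$ queries. Each query requires polylogarithmic additional time.

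The denoisers are bounded, monotone and $M^2$-Lipschitz. They can be replaced by fixed piecewise linear functions, at uniform error $\delta$. After $t$ iterations, the computed vector is within $C_t\delta\sqrt n$ of $x^t$. Choose $\delta$ small. ∎

### F.2 Proof of Theorem 1(a)

Condition on $v$, and clip the outputs to $[-M,M]^n$. Let $p_\theta(z)$ be the vector of outcome probabilities on input $zS(\theta)+Z$, averaged over $Z$.

Apply Lemma 6, with $\tau=1$ and $u=C/\sqrt n$, to every signed sum of the outcome probabilities. For complex $|z|\le e$, this gives
$$
\|p_\theta(z)\|_1\le4\exp\big(CQ\sqrt{\log n/n}\big)=e^{o(n)} .
$$
Truncate the Taylor series in $z$ at a suitable degree $o(n)$. We obtain $\tilde p_\theta$ with $\|\tilde p_\theta-p_\theta(1)\|_1=o(1)$, uniformly on the cube. The entries of $\tilde p_\theta$ are polynomials in $\theta$ of degree $o(n)$, so they belong to a space of dimension $N=e^{o(n)}$.

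Choose points $\theta^1,\dots,\theta^N$ of the cube that maximize the absolute interpolation determinant for this space. By Cramer's rule, the Lagrange basis functions are bounded by one on the cube. Hence $|\tilde p_\theta|\le\sum_l|\tilde p_{\theta^l}|$ entrywise. The right side does not depend on $\theta$, and has total mass at most $2N$.

For $r<\mathsf{mmse}(\gamma_0)$, it follows that
$$
\mathbb P\big(|\hat\theta-\theta|^2\le rn\mid v\big)\le o(1)+2N\sup_{x\in[-M,M]^n}\mathbb P\big(|x-\theta|^2\le rn\mid v\big).
$$
Given $v$, the coordinates of $\theta$ are independent, and their average variance converges in probability to $\mathsf{mmse}(\gamma_0)$. By Hoeffding's inequality, the supremum is at most $e^{-cn}$ with probability $1-o(1)$. ∎

## Appendix G. Proofs for the two examples

*Proof of Corollary 1.* Let $\lambda<1$, and suppose that $\mathbb E|\langle\hat\theta,\theta\rangle|/n\ge a>0$ along a subsequence. Supply side information $v$ of any strength $\gamma_0>0$. Since $\langle\hat\theta,v\rangle=\gamma_0\langle\hat\theta,\theta\rangle+O_{\mathbb P}(\sqrt n)$, the estimator $a\,\operatorname{sign}(\langle\hat\theta,v\rangle)\,\hat\theta$ has error at most $1-a^2+o(1)$ along this subsequence. It uses no additional queries.

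On the other hand, $q(\gamma)=\gamma+o(\gamma)$ as $\gamma\downarrow0$. Since $\lambda<1$, we get $\mathsf{mmse}(\gamma_*)\to1$ as $\gamma_0\downarrow0$. This contradicts Theorem 1(c).

Now let $\lambda>1$. The top eigenvalue of $X/\sqrt n$ tends to $\lambda+1/\lambda$, and the others are at most $2+o(1)$ in absolute value. The top eigenvector has squared correlation $1-\lambda^{-2}+o(1)$ with $\theta$ [BN11]. For a symmetric matrix with bounded norm and constant eigenvalue gap, the algorithm of [CGW24, Corollary 4.11] approximates the top eigenvector to any constant accuracy, with probability at least $2/3$, in time $n^{3/2+o(1)}$. ∎

*Proof of Corollary 2.* Here $q\ge\rho^2>0$, so
$$
\gamma_\infty=\inf\{\gamma:\gamma/q(\gamma)\ge\lambda^2\},\qquad \gamma_*=\inf\{\gamma:\gamma/q(\gamma)>\lambda^2\}.
$$
The open intervals $(\gamma_\infty,\gamma_*)$ belonging to different values of $\lambda$ are disjoint, so only countably many are nonempty. For every other $\lambda$, apply the three parts of Theorem 1, with $\mathsf{mmse}(0)=\rho(1-\rho)$. ∎
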